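# Limits of Influence Maximization in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna and Lucier showed that, in undirected networks under the independent cascade model, the greedy algorithm for influence maximization is a $(1-1/e+c)$-approximation for some unspecified $c>0$. They also showed that the problem is APX-hard. We give explicit limits on how far their guarantee can be improved.

We construct undirected networks on which the greedy algorithm obtains less than $0.745$ of the optimum, so that $c<0.113$. We also show that, assuming the Unique Games Conjecture, the optimal influence is NP-hard to approximate within a factor of $0.967$. Both results hold for simple graphs with unit vertex weights, unrestricted seeds, and a common edge probability $p$, for every fixed rational $p\in(0,1)$.

## 1 Introduction

In the independent cascade model, each edge $e$ of a network is open with probability $p_e$, independently of the others. A set $S$ of seeds influences every vertex that it reaches along open edges. The influence maximization problem asks for $k$ seeds whose expected influence $\mathrm{val}(S)$ is as large as possible. The greedy algorithm achieves a $1-1/e$ fraction of the optimum [9], and in directed networks no better factor is possible unless P = NP [5, 9].

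Khanna and Lucier [10] showed that undirected networks behave differently: there, the greedy algorithm achieves $1-1/e+c$ for an absolute constant $c>0$. They did not evaluate $c$, and expected that a sharper analysis would improve it considerably. In the other direction they proved only APX-hardness. This leaves two questions. How good can the greedy guarantee be in undirected networks? How good can the guarantee of any efficient algorithm be?

**Our Results and Techniques.** Our main result (Theorem 1) is that the worst-case ratio of the greedy algorithm in undirected networks is below $0.745$, however ties are broken. In particular, no analysis can raise its guarantee to $3/4$. Our second result (Theorem 2) is that, under the Unique Games Conjecture, approximating the optimum within $0.967$ is NP-hard. A proof of that conjecture was recently announced [13], and with it this result becomes unconditional. Neither theorem needs vertex weights, a restricted seed set, or unequal edge probabilities. We do not determine the exact greedy ratio or the exact approximation threshold.

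A small example shows the mechanism behind the first result. Take a path on three vertices, with edge probabilities $1/2$ and end vertices of weight $1$, and let $k=2$. If the middle vertex has weight $0$, the greedy algorithm is optimal, as observed in [10]. Now give it weight slightly above $1/2$. The greedy algorithm takes it first and ends with value about $2$. The two ends have value about $19/8$, because they collect most of the middle vertex's weight without spending a seed on it. The ratio is about $16/19\approx0.842$.

Our construction has $k$ *targets*, which play the role of the ends, and $k$ *decoys*, which play the role of the middle vertex. Each decoy is joined to all targets by edges of probability $O(1/k)$. The difficulty is that influence also flows backwards: every unselected decoy links targets to one another and makes them more attractive. We therefore let the decoys have different expected degrees. The best-connected decoys have no weight of their own and are chosen first, which removes much of this feedback. Each later decoy receives just enough weight to beat the targets when its turn comes. These weights solve a linear differential equation. The main work is to show that no decoy is chosen ahead of its turn.

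The hardness result also uses weak edges. In a regular network, a seed set spreads further if few edges are wasted inside it. We prove an upper bound on influence in terms of this internal edge density that accounts for cascades of every length. The bound is asymptotically attained by independent sets whose edges are spread evenly over the remaining vertices. We then use a known reduction that hides such a set.

**Related work.** Schoenebeck and Tao [14] proved APX-hardness on undirected graphs for both the independent cascade and linear threshold models. Schoenebeck, Tao and Yu [15] showed that, in the undirected linear threshold model, the greedy ratio tends to $1-1/e$. For undirected independent cascades, we know of no earlier explicit ceiling on the greedy ratio and no earlier explicit hardness factor. The three-point inequality underlying [10] was also proved, with a weaker constant, by Gladkov [6]; see [3] for a discussion. Our proofs do not use it.

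Approximating clusters by branching processes is standard [4]. The graded decoys were suggested by the extremal instances of Hill and Kertz [8] for the i.i.d. prophet inequality. That problem's constant is also about $0.745$, but we use no result about it. Our hardness proof starts from the reduction of Austrin, Khot and Safra [1], in the form given by Austrin and Stanković [2]. That reduction was previously applied to cardinality-constrained cut and cover problems [2, 12].

## 2 Preliminaries

A *network* is an undirected graph with edge probabilities and nonnegative vertex weights $w$. Every vertex may be a seed. Write $K_v$ for the open cluster of $v$, and $v\to S$ for the event $K_v\cap S\neq\emptyset$. Then $\mathrm{val}(S)=\sum_v w(v)\Pr[v\to S]$, and the marginal value of $v$ is
$$\mathrm{val}(v\mid S)=\mathrm{val}(S\cup\{v\})-\mathrm{val}(S)=\mathrm E[w(K_v);\,K_v\cap S=\emptyset].$$
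The greedy algorithm adds a vertex of largest marginal value $k$ times. We denote its output by GRD and an optimal set by OPT. A network is *$p$-uniform* if it is a simple graph, all weights are $1$, and all edge probabilities are $p$.

Call a symmetric nonnegative matrix $t$ *$\delta$-diffuse* if its entries are at most $\delta$, its row sums are at most $2$, and the row sums of $t^2$ are at most $0.7$. It defines a network with edge probabilities $1-e^{-t_{uv}}$ for $u\ne v$.

Let $\mathcal T_v$ be the random tree whose root has label $v$, and in which a node labeled $u$ has independently $\mathrm{Poisson}(t_{uu'})$ children of each label $u'$. A node carries the weight of its label. Given $S$, put
$$z_v=\Pr[\mathcal T_v\text{ has no label in }S],\qquad y_v=\mathrm E[w(\mathcal T_v);\ \mathcal T_v\text{ has no label in }S].$$
Both vanish on $S$. The child subtrees that meet $S$ and those that avoid it form independent Poisson processes. Hence, for $v\notin S$,
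$$z_v=\exp\Big(-\sum_u t_{vu}(1-z_u)\Big),\qquad y_v=z_v\Big(w(v)+\sum_u t_{vu}y_u\Big).\tag{1}$$

The next two lemmas are proved in Appendix A.

**Lemma 1 (Tree Lemma).** *There is a function $\mathrm{err}(\delta)$, tending to $0$ with $\delta$, such that for every $\delta$-diffuse $t$ and all $v$ and $S$,*
$$|\Pr[v\not\to S]-z_v|\le \mathrm{err}(\delta),\qquad |\mathrm{val}(v\mid S)-y_v|\le \mathrm{err}(\delta)\max_u w(u).$$

**Lemma 2 (Uniformization Lemma).** *Fix $p\in(0,1)$. Let $G$ be a network on $V$ with edge probabilities at most $1/2$, and let $\xi>0$. There are a $p$-uniform network $G'$ on $V'\supseteq V$, a number $W>0$, and a set function $F$ on $V'$ such that the following hold whenever $|S|\le|V|$.*

*(a) $|\mathrm{val}_{G'}(S)/W-F(S)|\le\xi$. If $S\subseteq V$, then also $|F(S)-\mathrm{val}_G(S)|\le\xi$.*

*(b) If $S\subseteq V$ and $u\in V'\setminus V$, then $F(u\mid S)\le\frac{1+p}{2}\max_{v\in V}F(v\mid S)$.*

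*(c) Some $S'\subseteq V$ has $|S'|\le|S|$ and $F(S')\ge F(S)$.*

*For fixed rational $p$, the construction takes time polynomial in $|V|$, $w(V)$ and $1/\xi$.*

## 3 Main Result: A Ceiling for the Greedy Algorithm

**Theorem 1.** *For every $p\in(0,1)$ and every sufficiently large $k$, there is a $p$-uniform undirected network on which every run of the greedy algorithm with budget $k$ satisfies*
$$\mathrm{val}(\mathrm{GRD})<0.745\cdot\mathrm{val}(\mathrm{OPT}).$$

Section 3.1 defines a weighted network and computes its marginal values. Section 3.2 deduces the theorem from two lemmas, one on the order in which decoys are selected and one on their total weight. These are proved in Sections 4 and 5.

### 3.1 The Construction

There are six classes of decoys. Class $i$ has limiting expected degree $\lambda_i$ and contains a $\tau_i$ fraction of the decoys. Put
$$\phi(\lambda,q)=\lambda e^{-\lambda(1-q)},\qquad \phi_i(q)=\phi(\lambda_i,q),\qquad E_i(q)=e^{\lambda_i(1-q)}.$$
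The numbers $\lambda_i$ and $q_i$ in the table are exact. The $\tau_i$, shown rounded, are defined by $\sum_{i=0}^5\tau_i=1$ and the triangular system
$$\sum_{j=1}^{i}\tau_j\phi_j(q_i)=\ln(q_i/q_0)\qquad(1\le i\le5).\tag{2}$$

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lambda_i$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1.24 |
| $q_i$ | 0.58 | 0.60 | 0.64 | 0.70 | 0.83 | 1 |
| $\tau_i$ | 0.11004 | 0.18363 | 0.18555 | 0.17487 | 0.22743 | 0.11848 |

Divide $(0,1]$, from left to right, into intervals $J_i=(x_{i-1},x_i]$ of lengths $\tau_i$. Set $\lambda(s)=\lambda_i$ on $J_i$. Then $\int_0^1\lambda=\ln(1/q_0)<0.545$ and $\int_0^1\lambda^2<0.43$.

We first work with a continuum of decoys $s\in(0,1]$ with weights $a(s)$. In *state $x$*, the decoys in $(x,1]$ have been seeded. Let $q=q(x)$ be the solution in $[0,1]$ of
$$q=q_0\exp\Big(\int_0^x\phi(\lambda(s),q)\,ds\Big).\tag{3}$$
The right side maps $[0,1]$ into itself and has derivative in $q$ between $0$ and $0.43$. So the solution is unique, and it is continuous and nondecreasing in $x$. By (2), $q(x_i)=q_i$.

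Abbreviate $\phi(\lambda(s),q(x))$ to $\phi$, and define
$$A(x)=\int_0^x a(s)\,\phi\,ds,\qquad B(x)=\int_0^x\lambda(s)\,\phi\,ds,$$
$$h(x)=\frac{q(1+A)}{1-qB},\qquad f(s,x)=e^{-\lambda(s)(1-q)}\big(a(s)+\lambda(s)h(x)\big).\tag{4}$$
In state $x$, the number $q$ will be the probability that a target is not influenced. Likewise $h(x)$ will be the marginal value of a target, and $f(s,x)$ that of decoy $s\le x$.

It remains to choose the weights. Let $\eta\ge0$ be small, and put $\kappa_i=1+(i+1)\eta$. Set $a=0$ on $J_5$. For $x\in J_i$ with $i\le4$, require $f(x,x)=\kappa_ih(x)$, that is,
$$a(x)=\big(\kappa_iE_i(q(x))-\lambda_i\big)\,h(x).\tag{5}$$
To see that this defines $a$, write $m_j=\int_{J_j}a$, and put $m(x)=\int_{x_{i-1}}^x a$ on $J_i$. Then
$$A(x)=\sum_{j<i}m_j\phi_j(q)+m(x)\phi_i(q).\tag{6}$$
Thus (5) is a linear differential equation for $m$, which we solve on $J_0,\dots,J_4$ in turn. Its coefficients are smooth on the closure of each interval. The resulting $a$ is positive there, and $a$, $h$ and their derivatives depend continuously on $\eta$, uniformly on each interval. Since $q$, $A$ and $B$ are continuous and nondecreasing, so is $h$. On $J_0$ we have $h=q_0$.

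The network $G_k$ has $k$ targets of weight $1$, and decoys $g_1,\dots,g_k$ with $w(g_l)=a(l/k)$. Its matrix has entry $\lambda(l/k)/k$ between $g_l$ and each target, and is zero elsewhere. The class of $g_l$ is the $i$ with $l/k\in J_i$. Let $S_r=\{g_{r+1},\dots,g_k\}$.

**Lemma 3.** *Fix $\eta$. As $k\to\infty$, uniformly over $1\le l\le r\le k$ and all targets $v$,*
$$\mathrm{val}(v\mid S_r)=h(r/k)+o(1),\qquad \mathrm{val}(g_l\mid S_r)=f(l/k,r/k)+o(1).$$

*Proof.* The row sums of $t$ are at most $1.24$. Those of $t^2$ are at most $0.43+o(1)$ at targets and $1.24\cdot0.545+o(1)$ at decoys. So $t$ is $O(1/k)$-diffuse for large $k$, and Lemma 1 applies.

By symmetry all targets have the same tree quantities $z$ and $y$; call them $\hat q$ and $\hat h$. For $l\le r$, equation (1) gives
$$z_{g_l}=e^{-\lambda(l/k)(1-\hat q)},\qquad y_{g_l}=z_{g_l}\big(a(l/k)+\lambda(l/k)\hat h\big).$$
At a target it gives
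$$\ln\hat q=-\frac1k\sum_{l\le k}\lambda(l/k)+\frac1k\sum_{l\le r}\phi(\lambda(l/k),\hat q),\qquad \hat h=\hat q\Big(1+\frac1k\sum_{l\le r}\lambda(l/k)\,y_{g_l}\Big).$$
These are (3) and (4) with Riemann sums in place of integrals. Since (3) is a contraction and $1-qB\ge0.57$, the solutions converge uniformly. □

### 3.2 Proving Theorem 1

**Lemma 4 (Order Lemma).** *For every sufficiently small $\eta>0$ there is $\Delta>0$ such that:*

*(a) the function $a$ is constant on $J_0$ and on $J_5$, and strictly increasing on each of $J_1,\dots,J_4$;*

*(b) if $x\in J_i$, then $f(x,x)\ge h(x)+\Delta$, and $f(x,x)\ge f(s,x)+\Delta$ for all $s\in J_j$ with $j<i$.*

**Lemma 5 (Weight Lemma).** *For $\eta=0$ we have $m_0=\tau_0q_0$, $m_5=0$, and*
$$m_1\le0.0970,\qquad m_2\le0.0920,\qquad m_3\le0.0809,\qquad m_4\le0.0905.$$

*Proof of Theorem 1.* Fix a small $\eta>0$ and take $k$ large. Suppose that the greedy algorithm on $G_k$ has selected $S_r$, where $r\ge1$. This holds initially with $r=k$. By Lemmas 3 and 4(b), $g_r$ has positive marginal value, strictly larger than that of every target and every decoy of a lower class.

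If $g$ and $g'$ are unselected decoys of the same class, exchanging them preserves all edge probabilities. Therefore
$$\mathrm{val}(g\mid S_r)-\mathrm{val}(g'\mid S_r)=\big(w(g)-w(g')\big)\Pr[g\not\to S_r\cup\{g'\}].$$
By Lemma 4(a), the algorithm next selects $g_r$ or an identical decoy, which we may rename $g_r$. So every run outputs the set of all decoys.

When all decoys are seeded, a target is influenced exactly when it has an open edge. The same holds with the two sides exchanged. Hence
$$\frac{\mathrm{val}(\mathrm{GRD})}{k}\to X:=1-q_0+\sum_i m_i,\qquad \frac{\mathrm{val}(\text{targets})}{k}\to Y:=1+\sum_i m_i(1-e^{-\lambda_i}).$$
The quantity $X-0.745\,Y$ is increasing in each $m_i$. At $\eta=0$, substituting the bounds of Lemma 5 gives
$$X-0.745\,Y\le0.8443-0.745\cdot1.1342<0.$$
By continuity this persists for small $\eta>0$. Thus the greedy ratio on $G_k$ is below $0.745$ for all large $k$.

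Finally, fix such a $k$ and apply Lemma 2 to $G_k$. Only finitely many seed sets occur before the last step of a greedy run on $G_k$, and at each of them the largest marginal value is positive. By parts (a) and (b), if $\xi$ is small enough, then at each such set every greedy choice in $G'$ is also a greedy choice in $G_k$. So every run on $G'$ outputs the decoys. By part (a), the strict inequality survives for small $\xi$. □

## 4 Proof of the Order Lemma

For $0\le j\le4$, let
$$\Theta_j(x)=\big(\kappa_jE_j(q(x))-\lambda_j\big)h(x).$$
This is the weight that a decoy of class $j$ would need in state $x$ to have marginal value $\kappa_jh(x)$. We show that a decoy would need more weight to reach this level before its turn.

**Claim 1.** *For small $\eta\ge0$ and $1\le j\le4$, the function $\Theta_j$ is strictly increasing on $[x_{j-1},x_4]$.*

*Proof.* By continuity in $\eta$, it suffices to show that at $\eta=0$ the derivative is positive on the closure of $J_i$, for each $j\le i\le4$. Differentiating (3) on $J_i$ gives
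$$\frac{dx}{dq}=\frac{1-qB}{q\,\phi_i(q)}>0,\tag{7}$$
so we may use $q$ as the variable. Let $D(x)=\int_0^x\lambda(s)^2\phi\,ds$. By (7),
$$\frac{dA}{dq}\ge a\,\phi_i\,\frac{dx}{dq}=\frac{a}{h}(1+A),\qquad \frac{d(qB)}{dq}=B+qD+\lambda_i(1-qB).$$
At $\eta=0$, equation (5) says that $a/h+\lambda_i=E_i$. Taking logarithmic derivatives in (4), we obtain
$$\frac{d\ln\Theta_j}{dq}\ \ge\ \Big(\frac1q+E_i(q)\Big)+\frac{B+qD}{1-qB}-\frac{\lambda_j}{1-\phi_j(q)}.\tag{8}$$
If $j\le3$, the subtracted term is at most $0.6/0.4$, while the first term is at least $2$.

This leaves $j=i=4$, where $q\in[0.70,0.83]$. The first term of (8) decreases in $q$, and the two fractions increase. We split the range in two.

- For $q\le0.785$, the first term exceeds $2.461$ and the subtracted term is below $2.451$.
- For $0.785\le q\le0.83$, the first term exceeds $2.350$ and the subtracted term is below $2.652$. At $q=0.785$, the integral in (3) equals $\ln(0.785/0.58)\approx0.30266$. Classes $1,2,3$ contribute $\tau_l\phi_l(q)\approx0.03518,\ 0.06810,\ 0.09222$, so class $4$ contributes about $0.10715$. Multiplying by $\lambda_l$ or $\lambda_l^2$ and summing gives $B>0.175$ and $D>0.114$. The middle term therefore exceeds $0.306$ throughout this range, and $2.350+0.306>2.652$.

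In both cases the right side of (8) is positive. □

*Proof of Lemma 4.* On $J_j$ with $j\le4$ we have $a=\Theta_j$. Part (a) follows from Claim 1 and from $h=q_0$ on $J_0$. Note also that $\Theta_0=\kappa_0h$ is nondecreasing.

For part (b), let $s\in J_j$ and $s\le x\le x_4$. Then $a(s)=\Theta_j(s)\le\Theta_j(x)$, which means that
$$f(s,x)\le\kappa_jh(x).\tag{9}$$
If $x\in J_i$ with $i\le4$, then $f(x,x)=\kappa_ih(x)$. Since $h\ge q_0$, both required gaps are at least $\eta q_0$.

Now let $x\in J_5$. Then $f(x,x)=\phi_5(q)h(x)$, and $\phi_5(q)\ge\phi_5(0.83)>1.004$. For $s\in J_j$ with $j\le4$,
$$\frac{f(s,x)}{f(x,x)}=\frac{1}{\lambda_5}\Big(\frac{a(s)}{h(x)}+\lambda_j\Big)e^{(\lambda_5-\lambda_j)(1-q(x))}.$$
This is nonincreasing in $x$. By (9), its limit as $x\downarrow x_4$ is at most $\kappa_4/1.004$, which is below $1$ for small $\eta$. So both gaps are bounded away from zero on $J_5$ as well. □

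## 5 Proof of the Weight Lemma

Set $\eta=0$. The values of $m_0$ and $m_5$ are immediate. On $J_i$ with $1\le i\le4$, equations (4), (5) and (7) give
$$\frac{dm}{dq}=\frac{E_i(q)-\lambda_i}{\phi_i(q)}\,(1+A).$$
Since $\phi_i=\lambda_i/E_i$ and $E_i'=-\lambda_iE_i$, the first factor integrates over $[q_{i-1},q_i]$ to
$$I_i=\frac{(E_i(q_{i-1})-\lambda_i)^2-(E_i(q_i)-\lambda_i)^2}{2\lambda_i^2}.$$
By (6), we have $1+A\le1+\sum_{j<i}m_j\phi_j(q_i)+m\,\phi_i(q_i)$. Integrating the resulting differential inequality from $m=0$ yields
$$m_i\le\Big(1+\sum_{j<i}m_j\phi_j(q_i)\Big)\frac{e^{\phi_i(q_i)I_i}-1}{\phi_i(q_i)}.\tag{10}$$
We evaluate (10) for $i=1,\dots,4$ in turn, using the bounds claimed in Lemma 5 for the earlier $m_j$. Entries are rounded to five decimals.

| $i$ | $\phi_1(q_i)$ | $\phi_2(q_i)$ | $\phi_3(q_i)$ | $\phi_4(q_i)$ | $I_i$ | right side of (10) |
|---|---|---|---|---|---|---|
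| 1 | 0.18462 | | | | 0.09611 | 0.09697 |
| 2 | 0.18611 | 0.34636 | | | 0.08897 | 0.09198 |
| 3 | 0.18835 | 0.35477 | 0.50116 | | 0.07548 | 0.08084 |
| 4 | 0.19331 | 0.37370 | 0.54182 | 0.69827 | 0.08014 | 0.09042 |

Each entry in the last column is below the claimed bound. □

## 6 Explicit Hardness of Undirected Influence Maximization

**Theorem 2.** *Assume the Unique Games Conjecture. For every fixed rational $p\in(0,1)$, it is NP-hard to approximate $\mathrm{val}(\mathrm{OPT})$ within a factor of $0.967$ on $p$-uniform undirected networks.*

Influence can be estimated by sampling. So under the same assumption, no polynomial-time algorithm finds a $0.967$-approximate seed set unless NP ⊆ BPP.

We begin with the bound relating influence to edge density. For $\theta\in[0,1]$, let $\zeta(\theta)$ be the fixed point in $[0,1]$ of the increasing contraction $\zeta\mapsto e^{-(1-\theta\zeta)/2}$. It increases with $\theta$. Evaluating the map at $0.789$ and $0.807$, respectively, shows that
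$$\zeta(2/3)<0.789,\qquad \zeta(0.708)>0.807.\tag{11}$$

**Lemma 6.** *Let $P$ be a symmetric stochastic $n\times n$ matrix, and consider the network with unit weights and edge probabilities $p_{ij}=1-e^{-P_{ij}/2}$. Let $S$ have nonempty complement $C$, and put $\theta=\mathbf 1_C^{\top}P\mathbf 1_C/|C|$. Then $\mathrm{val}(S)\le n-|C|\,\zeta(\theta)$.*

*Proof.* Let $b_i=\Pr[i\not\to S]$, which vanishes on $S$, and write $\zeta=\zeta(\theta)$. A vertex $i\in C$ is influenced exactly when, for some $j\neq i$, the edge $ij$ is open and $j$ reaches $S$ without using $i$. For each $j$ this is an increasing event of probability at most $p_{ij}(1-b_j)$. Decreasing events are positively correlated [7], and $1-pu\ge(1-p)^u$ for $u\in[0,1]$. Hence
$$b_i\ \ge\ \prod_{j\ne i}\big(1-p_{ij}(1-b_j)\big)\ \ge\ e^{-(1-(Pb)_i)/2}\ \ge\ \zeta\Big(1+\frac{(Pb)_i-\theta\zeta}{2}\Big),$$
where the last step uses the tangent to the exponential at $\ln\zeta$.

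Restrict all vectors and matrices to $C$, and let $M=I-\frac\zeta2P_{CC}$. We have shown that $Mb\ge\zeta(1-\theta\zeta/2)\mathbf 1$. The matrix $M$ is positive definite, and its inverse has nonnegative entries. By Cauchy–Schwarz,
$$\mathbf 1^\top M^{-1}\mathbf 1\ge\frac{|C|^2}{\mathbf 1^\top M\mathbf 1}=\frac{|C|}{1-\theta\zeta/2}.$$
Therefore $\sum_i b_i\ge\zeta|C|$. □

**The starting reduction.** A unique game is a regular bipartite graph on $\mathcal U\cup\mathcal V$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value of the game is the largest fraction of edges that one labeling satisfies. The conjecture [11], in the form of [2, Conjecture 2.7], says that for every $\gamma>0$ there is an $R$ for which distinguishing value at least $1-\gamma$ from value at most $\gamma$ is NP-hard. We may assume $R\ge1/\gamma$, since every game has value at least $1/R$.

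Define a random pair $(\alpha,\beta)$ of elements of $\Omega=\mathcal V\times\{0,1\}^R$ as follows. Choose $u\in\mathcal U$ uniformly, and two independent uniform edges $e=(u,v)$ and $e'=(u,v')$. Independently for each $l\in[R]$, let $(x_{\pi_e(l)},x'_{\pi_{e'}(l)})$ equal $(0,0)$, $(0,1)$ or $(1,0)$ with probabilities $\frac12,\frac14,\frac14$. Set $\alpha=(v,x)$ and $\beta=(v',x')$. The pair is exchangeable. Under its marginal $\mu$, the vertex $v$ is uniform and the bits are independent with mean $\frac14$.

Let $\Phi$ be the standard normal distribution function. Let $\Gamma(r)$ be the probability that two standard normals with correlation $-\frac13$ are both at most $\Phi^{-1}(r)$. This function is convex, since $\Gamma'(r)=2\Phi(\sqrt2\,\Phi^{-1}(r))$. We use the soundness part of [2, Theorem 3.1], with bias $\frac14$ and correlation $-\frac13$.

**Fact 1 ([1, 2]).** *For every $\epsilon>0$ and all sufficiently small $\gamma>0$, if the game has value at most $\gamma$, then every $Z\subseteq\Omega$ satisfies $\Pr[\alpha,\beta\in Z]\ge\Gamma(\mu(Z))-\epsilon$.*

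We need one value of $\Gamma$. Put $\omega=\Phi^{-1}(1/4)^2\approx0.45494$. Integrating the derivative of the bivariate normal distribution function with respect to the correlation gives
$$\Gamma(1/4)=\frac1{16}-\frac1{2\pi}\int_0^{1/3}\frac{e^{-\omega/(1-r)}}{\sqrt{1-r^2}}\,dr.$$
The logarithm of the integrand is at most $-\omega(1+r)+(\frac12-\omega)\frac{r^2}{1-r}\le-0.4549-0.43r$. So the integral is below $0.1971$, and
$$\Gamma(1/4)>0.0311.\tag{12}$$

*Proof of Theorem 2.* Choose a small constant $\epsilon$, then a small constant $\gamma$, and a large integer constant $N$. Let $n=N|\mathcal V|4^R$. Replace each $\alpha_0\in\Omega$ by a cloud of $n\mu(\alpha_0)$ vertices; this is an integer and is at least $N$. For $i$ and $j$ in the clouds of $\alpha_0$ and $\beta_0$, set
$$P_{ij}=\frac{\Pr[\alpha=\alpha_0,\ \beta=\beta_0]}{n\,\mu(\alpha_0)\,\mu(\beta_0)}.$$
Then $P$ is symmetric and stochastic, with entries at most $1/N$. Take the network of Lemma 6, whose matrix $t=P/2$ is $(1/N)$-diffuse. Let $k=n/4$.

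**Yes-instance analysis.** Let $\ell$ satisfy at least a $1-\gamma$ fraction of the edges, and put $Z=\{(v,x):x_{\ell(v)}=1\}$. Let $S$ be the union of the clouds of $Z$, so that $|S|=k$, and let $C$ be its complement.

Condition on $\alpha$, $e$ and $e'$. If both edges are satisfied and $\alpha\notin Z$, then $\beta\notin Z$ with probability exactly $2/3$. At least one of the edges is unsatisfied with probability at most $2\gamma$. Therefore
$$\sum_{i\in C}\big|(P\mathbf 1_C)_i-\tfrac23\big|\le2\gamma n.$$
Put $\zeta=\zeta(2/3)$. By (1), the tree probabilities satisfy $z_i=e^{-(1-(Pz)_i)/2}$ on $C$. Comparing with the equation for $\zeta$ gives
$$|z_i-\zeta|\le\frac12\sum_{j\in C}P_{ij}|z_j-\zeta|+\frac12\big|(P\mathbf 1_C)_i-\tfrac23\big|.$$
Summing over $C$, we find $\sum_{i\in C}|z_i-\zeta|\le2\gamma n$. By Lemma 1 and (11),
$$\mathrm{val}(S)\ge\big(1-\tfrac34\cdot0.789-2\gamma-\mathrm{err}(1/N)\big)n\ge0.40824\,n$$
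when $\gamma$ is small and $N$ is large.

**No-instance analysis.** Let $|S|=k$, and let $\sigma(\alpha_0)$ be the fraction of the cloud of $\alpha_0$ that lies in $S$. Form $Z$ by including each $\alpha_0$ independently with probability $\sigma(\alpha_0)$. Then $\mathrm E\,\mu(Z)=1/4$. Fact 1 and the convexity of $\Gamma$ give
$$\frac{\mathbf 1_S^\top P\mathbf 1_S}{n}=\mathrm E[\sigma(\alpha)\sigma(\beta)]\ge\Gamma(1/4)-\epsilon-\Pr[\alpha=\beta].$$
Given $e$, $e'$ and a string $x$ with $d$ zeros, every value of $x'$ has probability at most $(2/3)^d$. Averaging over $x$ gives $\Pr[\alpha=\beta]\le(3/4)^R$. By (12), the displayed quantity is at least $0.031$ when $\epsilon$ and $\gamma$ are small.

Since $\mathbf 1_C^\top P\mathbf 1_C=n-2|S|+\mathbf 1_S^\top P\mathbf 1_S$, Lemma 6 applies with $\theta\ge0.531/0.75=0.708$. By (11),
$$\mathrm{val}(S)\le\big(1-\tfrac34\cdot0.807\big)n=0.39475\,n.$$

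Finally, $0.39475/0.40824<0.967$. Apply Lemma 2 with a small constant $\xi$. By parts (a) and (c), the optimum of the $p$-uniform network, divided by $W$, is within $2\xi$ of the original optimum. The gap is therefore preserved. □

## A Omitted Proofs

*Proof of Lemma 1.* Adding the row sums of all powers of $t$ gives $\mathrm E|\mathcal T_v|\le(1+2)/(1-0.7)=10$. The variance formula for a compound Poisson sum gives
$$\mathrm E|\mathcal T_v|^2=(\mathrm E|\mathcal T_v|)^2+\sum_u t_{vu}\,\mathrm E|\mathcal T_u|^2.$$
Iterating this on trees truncated at finite depth, and passing to the limit, yields $\mathrm E|\mathcal T_v|^2\le1000$.

Explore $\mathcal T_v$ breadth first. Discard each node whose label has already been kept, together with its descendants. When a kept node labeled $u$ is processed, each new label $u'$ appears independently with probability $1-e^{-t_{uu'}}$. So the set of kept labels has the law of $K_v$.

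While at most $M$ nodes have been generated, processing one node causes a discard with probability at most $M\delta+\frac12\sum_{u'}t_{uu'}^2\le(M+1)\delta$. The probability of any discard is therefore at most
$$\rho=10/M+M(M+1)\delta.$$
With $M=\lceil\delta^{-1/3}\rceil$, this tends to $0$ with $\delta$. If nothing is discarded, the cluster and the tree have the same labels and the same weight. So the first error in the lemma is at most $\rho$. Both weights are always at most $|\mathcal T_v|\max_u w(u)$. By Cauchy–Schwarz, the second error is at most $\sqrt{1000\rho}\,\max_u w(u)$. □

*Proof of Lemma 2.* Take the least $L\ge2$ with
$$p^L|V|^2w(V)\le\xi\qquad\text{and}\qquad\frac{p+p^{L-1}}{1-p^L}\le\frac{1+p}{2}.$$
Replace each edge $e$ by $N_e$ internally disjoint paths of length $L$, where $1-(1-p^L)^{N_e}$ is within $2p^L$ of $p_e$. Since $p_e\le1/2$, some $N_e\le\lceil p^{-L}\rceil$ works. Attach $\lceil Ww(v)/p\rceil$ leaves to each $v\in V$, and define
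$$F(S)=\sum_{v\in V}w(v)\Pr\nolimits_{G'}[v\to S].$$

Coupling each edge with its bundle of paths shows that $|F(S)-\mathrm{val}_G(S)|\le\xi$ for $S\subseteq V$. Let $n_0$ be the number of vertices before the leaves are attached. An unseeded leaf at $v$ is influenced with probability $p\Pr[v\to S]$. Hence $|\mathrm{val}_{G'}(S)-WF(S)|\le n_0+2|V|$. Taking $W=(n_0+2|V|)/\xi$ proves (a), and the construction has polynomial size.

An unseeded leaf $u$ at $v$ has $F(u\mid S)=pF(v\mid S)$. Next let $u$ be an interior vertex of a path from $v$ to $v'$, at distance $i$ from $v$. Let $S\subseteq V'$ contain no interior vertex of this path, and let $F^-$ denote $F$ computed with the path deleted. Then
$$F(u\mid S)\le p^iF^-(v\mid S)+p^{L-i}F^-(v'\mid S).$$
Restricting to the event that the path is not entirely open gives $F(v\mid S)\ge(1-p^L)F^-(v\mid S)$, and likewise for $v'$. Since $p^i+p^{L-i}\le p+p^{L-1}$, we conclude that
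$$F(u\mid S)\le\tfrac{1+p}2\max\{F(v\mid S),F(v'\mid S)\}.\tag{13}$$
This proves (b).

For (c), first move each seed on an attached leaf to its neighbor. If a path has two or more interior seeds, replace them by its two endpoints. Neither step decreases $F$ or adds to the number of seeds. Each remaining seed outside $V$ is alone in the interior of its path. By (13), we can move these seeds to endpoints one at a time without decreasing $F$. □
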